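\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Ball}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\F}{\mathrm F}
\newcommand{\hd}{\widehat d}
\newcommand{\sU}{\mathsf U}
\newcommand{\sW}{\mathsf W}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}

\title{Optimal Distance Denoising and the Sharp Recovery Threshold\\ for Manifold Communities under Strong Noise}
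\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral embedding and geometric clustering need accurate pairwise distances, which high-dimensional noise destroys. For $N$ signals in an unknown $m$-dimensional subspace, Wang and Ding denoise the distances to an additive error $\sigma\sqrt{(1+\rho_N)(m+\log N)}$, where $\sigma$ is the noise level and $\rho_N$ measures the cost of learning the subspace. They recover communities whose separation is much larger than this error, and leave open whether that condition is necessary. We give a polynomial-time multiscale algorithm with additive error $O(\sigma\sqrt{(1+\rho_N)\log N})$, plus an explicit sampling term. It allows unknown anisotropic sub-Gaussian noise and uses only the mass of small balls, with no smoothness.

When the sampling term is negligible, the noise is isotropic Gaussian and the signal covariance is well conditioned, we prove that this rate is optimal for each individual signal law. We also locate the threshold for exact recovery of each configuration of communities, including its constant. In the worst case, the critical squared separation is $8\sigma^2(1+\rho_N)\log N$. The same algorithm attains it, even when $m$ grows polynomially and the signal-to-noise ratio tends to zero.
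\end{abstract}

\section{Introduction}

Groups in a dataset may be curved or nested, so that their centers carry no information. They can still be told apart when their supports are disjoint, provided that short distances are measured accurately. We study how accurately this can be done from the observations
\begin{equation}\label{model}
 x_j=Js_j+z_j\in\R^p,\qquad j\in[N].
\end{equation}
Here $J\in\R^{p\times m}$ is unknown with orthonormal columns, the signals $s_j\in\R^m$ are i.i.d.\ on a set of intrinsic dimension $d$, and the noise has covariance $\Gamma$. Put $\sigma^2=\|\Gamma\|$, let $\theta$ be the least eigenvalue of $\Sigma=\E s_1s_1^\top$, and let $\rho_N=\Tr\Gamma/(N\theta)$. The noise energy $\Tr\Gamma$ may be far larger than the signal energy.

Wang and Ding~\cite{WD} estimate all clean distances with a vanishing multiplicative error and an additive error of order $\sigma\sqrt{1+\rho_N}(\sqrt m+\sqrt{\log N})$. For nearly isotropic noise and large $p$, they improve $\sqrt m$ to $(m\log N)^{1/4}$. From this theorem they derive the convergence of spectral embeddings, and the exact recovery of well-sampled communities at distance $\Delta$ from each other when
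\begin{equation}\label{WDcond}
 \Delta/\sigma\gg(\log\log N)^2\sqrt{(1+\rho_N)(m+\log N)}.
\end{equation}
Their lower bound for denoising has no factor $\sqrt{1+\rho_N}$, and its hard laws are too sparsely sampled for their embedding and recovery theorems to apply. They leave the necessity of \eqref{WDcond} open.

In this paper, we show that for densely sampled signals the term $m$ can be removed, whereas $\sqrt{(1+\rho_N)\log N}$ cannot. Under isotropic Gaussian noise, the worst-case threshold for exact recovery is
\begin{equation}\label{threshold}
 \Delta^2=8\sigma^2(1+\rho_N)\log N .
\end{equation}
Dense sampling means here that a ball of radius $\Delta$ about a signal holds many more than $\log N+m/\log N$ signals. Without this condition our bounds contain an additional term, and their order is still never worse than that of~\cite{WD} wherever its embedding or exact recovery results apply.

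\subsection{Overview of our methodology}

The method has three steps. The first is the cross-fitted projection of~\cite{WD}, now fitted on almost the whole sample. It leaves noise in each of $m$ coordinates.

The second step removes the cost of these coordinates. Distances known to accuracy $r$ determine neighborhoods of radius about $r$. In each neighborhood the signals are close to a subspace of bounded dimension, so local multidimensional scaling places most of them much more accurately than $r$. We average tight groups of observations and replace each fresh observation by its nearest group average. This gives accuracy $r/2$, and we iterate (Theorem~\ref{thm:denoise}).

The third step is single linkage. The last group averages trace the supports accurately, so an observation is mislabeled only if its noise carries it about halfway to another community. This produces the constant $8$ (Theorems~\ref{thm:recover} and~\ref{thm:sharp}).

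\subsection{Related literature}

Kernel embeddings of raw high-dimensional data converge when the signal energy dominates the noise energy~\cite{DM}. Stronger noise can be handled by projecting first, with sparsity~\cite{HDK} or without it~\cite{WD}. The inflation of squared distances by noise can be estimated from near neighbors~\cite{LKL}, and our offset estimate is a simple form of that idea.

Manifold fitting reduces noise by local averaging, under a lower bound on the reach~\cite{FILN,SWLAW}. We borrow local spectral analysis across scales from~\cite{LMR}, and iteration on shrinking neighborhoods from~\cite{PS}. Huang, Jiradilok and Mossel~\cite{HJM} use localized groups, refined on fresh blocks, to denoise distances under a mass condition alone. Their noise is independent across pairs, and their algorithm includes an exhaustive search.

Our first contribution is a polynomial-time distance estimator for \eqref{model} under mass conditions alone, with a lower bound for each signal law (Theorems~\ref{thm:denoise} and~\ref{thm:lower}).

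Our second contribution is the sharp recovery threshold. For clusters near surfaces in fixed dimension, separation rates are known up to logarithms~\cite{AC}. Sharp constants are known for Gaussian mixtures, where each community is a single point~\cite{Nd,CY,CY2}. Our lower bounds build on the leave-one-out testing arguments of these three papers; in particular, unequal predictive variances are also handled in~\cite{CY2}. Point masses lie outside our assumptions, but the formulas agree. For $B$ equally likely vertices of a centered regular simplex, $\theta=\Delta^2/(2B)$, and solving \eqref{threshold} gives the cutoff $4\sigma^2(1+\sqrt{1+Bp/(N\log N)})\log N$ of~\cite{CY}. We know of no earlier sharp threshold in \eqref{model} for communities with curved supports.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_\F$ for the Frobenius norm, and $\Ball(s,r)$ for a closed ball. The positive part $M_+$ of a symmetric matrix is taken eigenvalue by eigenvalue. For positive definite matrices, $M\sim M'$ means $(1-o(1))M'\preceq M\preceq(1+o(1))M'$. The symbols $\lesssim$ and $\asymp$ hide constant factors. All quantities not called constants may depend on $N$.

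\subsection{Organization}

Section~\ref{sec:method} describes the algorithms. Sections~\ref{sec:denoise} and~\ref{sec:recover} state the results on denoising and on recovery. The appendices contain the proofs.

\section{Methodology}\label{sec:method}

The inputs are the data, the dimensions $m$ and $d$, a starting radius $R$, a target accuracy $b$, an integer constant $Q\ge10$, and two small constants $\eps,\tau>0$. Ties are broken by index. If a step is undefined, the output is arbitrary.

\subsection{Cross-fitted projection}

\paragraph{Data splitting}
Divide $[N]$ into $Q$ folds $F_1,\dots,F_Q$ of nearly equal sizes. There is one \emph{run} for each pair $q\le q'$. Its \emph{test set} is $F_q\cup F_{q'}$, its \emph{training fold} is the first other fold, and the remaining observations form its \emph{fitting set}.

\paragraph{Projection}
Let $X$ have the fitting observations as columns, and put $G=X^\top X$. Let $\Lambda$ and $U$ hold the $m$ leading eigenvalues and eigenvectors of $G-\lambda_{\min}(G)I$. Following~\cite{WD}, set $\Psi=XU\Lambda^{-1/2}$. We use one of the maps
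\begin{equation}\label{maps}
 \Phi=\Psi\quad\text{(default)},\qquad
 \Phi=\|\Psi\|\,\Psi(\Psi^\top\Psi)^{-1/2}\quad\text{(whitened)},
\end{equation}
and put $y_j=\Phi^\top x_j\in\R^m$ for the training and test indices.

\subsection{Multiscale denoising}

\paragraph{Initial rule}
With the minimum taken over distinct indices in the first half of the training fold, set
\begin{equation}\label{initial}
 \widehat\alpha=\tfrac12\min\|y_i-y_j\|^2,\qquad
 \hd(y,y')=\bigl[\|y-y'\|^2-2\widehat\alpha\bigr]_+^{1/2}.
\end{equation}
Let $n_*=\lfloor\log_2(R/(8b))\rfloor$. From the second half, take disjoint batches $\mathcal B_n$ of size $\lfloor2^{-n-3}N/Q\rfloor$, for $0\le n\le n_*$.

\paragraph{Local scaling}
Stage $n$ has radius $r=2^nb$. For $i\in\mathcal B_n$, the current rule $\hd$ defines
\[
 I_i=\{j\in\mathcal B_n:\hd(y_i,y_j)\le2r\},\qquad
 k=\bigl\lceil\eps^{d+1}\min_i|I_i|\bigr\rceil .
\]
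Let $Y_i=[y_j]_{j\in I_i}$, let $P_i=I-\mathbf 1\mathbf 1^\top/|I_i|$, and compute
\begin{equation}\label{mds}
 G_i=P_i(Y_i^\top Y_i-\widehat\alpha I)P_i,\qquad
 Z_i=(G_i-\tau kr^2I)_+^{1/2}.
\end{equation}
For each column of $Z_i$ that has at least $k$ columns within distance $\eps r$, the first $k$ of their indices form a \emph{group}. A bar with subscript $T$ denotes an average over the group $T$.

\paragraph{Updated rule}
Let $T(y)$ minimize $\|y-\bar y_T\|$ over all groups of the stage. With $T=T(y)$ and $T'=T(y')$, the new rule is
\begin{equation}\label{update}
 \hd(y,y')=\bigl[\|\bar y_T-\bar y_{T'}\|^2-\widehat\alpha\,|T\triangle T'|/k^2\bigr]_+^{1/2}.
\end{equation}

\begin{algorithm}[Multiscale distance denoising]\label{alg:denoise}
In each run $(q,q')$:
\begin{enumerate}
\item Project by \eqref{maps} and initialize $\hd$ by \eqref{initial}.
\item For $n=n_*,\dots,0$, form the groups and update $\hd$ by \eqref{update}.
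\item Output $\widehat D_{ij}=\widehat D_{ji}=\hd(y_i,y_j)$ for $i\in F_q$ and $j\in F_{q'}$.
\end{enumerate}
\end{algorithm}

A run has $O(\log N)$ nonempty batches, each with at most $N$ eigendecompositions and $N^2$ groups. The running time is therefore polynomial in $N$ and $p$.

\subsection{Downstream task: clustering}

\begin{algorithm}[Clustering into $B$ communities]\label{alg:cluster}
Compute $\widehat D$ by Algorithm~\ref{alg:denoise}. Add edges to the empty graph on $[N]$ in increasing order of $\widehat D_{ij}$ until $B$ components remain, and return them.
\end{algorithm}

\section{Guarantees for denoising and spectral embedding}\label{sec:denoise}

\subsection{Setting and assumptions}

The signals have law $\mu$, with compact support $\mathcal S$. The clean distances are $D_{ij}=\|J(s_i-s_j)\|$.

\begin{assumption}[Noise]\label{as:noise}
We have $z_j=\Gamma^{1/2}g_j$ with $\Gamma\ne0$, where the $g_j$ are i.i.d.\ and independent of the signals. Their coordinates $g$ are independent and centered, have variance one, and satisfy $\E e^{tg}\le e^{\kappa^2t^2/2}$ for all $t\in\R$ and a constant $\kappa$.
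\end{assumption}
Gaussian and Rademacher coordinates have $\kappa=1$.

\begin{assumption}[Signal strength]\label{as:signal}
We have $\theta>0$, $s^\top\Sigma^{-1}s\le C_0m$ on $\mathcal S$ for a constant $C_0$, $m\log N=o(N)$, and
$a_N:=(\sigma^2+\|\Gamma\|_\F/\sqrt N)/\theta\to0$.
\end{assumption}

Define the \emph{effective noise level} $v$ and the fluctuation scale $\psi$ by
\[
 v^2=\sigma^2+\frac{\|\Gamma\|_\F^2}{N\theta},\qquad
 \psi=v\bigl\{\sqrt{\log N}+(m\log N)^{1/4}\bigr\}.
\]
Since $\|\Gamma\|_\F^2\le\sigma^2\Tr\Gamma$, we have $v^2\le\sigma^2(1+\rho_N)$, with equality for isotropic noise.

\begin{assumption}[Ball masses]\label{as:mass}
For constants $d\ge1$ and $c_{\rm g},C_{\rm g}>0$, and a length $L$,
\begin{equation}\label{balls}
 c_{\rm g}(r/L)^d\le\mu(\Ball(s,r))\le C_{\rm g}(r/L)^d
 \qquad(s\in\mathcal S,\ 0<r\le R).
\end{equation}
Moreover $\psi+h=o(R)$, where $h=L(\log N/N)^{1/d}$ is the sampling resolution.
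\end{assumption}

As in~\cite{WD}, accuracy is measured by the event
\[
 \mathcal E(a,b)=\{|\widehat D_{ij}-D_{ij}|\le aD_{ij}+b\ \text{ for all }i,j\}.
\]

\subsection{Multiscale distance denoising}

\paragraph{Error rates}
The \emph{sampling term} is
\[
 r_N=\max\bigl\{h,\ (mv^4h^d)^{1/(d+4)}\bigr\}\le\max\{h,\ m^{1/4}v\}.
\]

\begin{theorem}[Denoising error bound]\label{thm:denoise}
Suppose Assumptions~\ref{as:noise}--\ref{as:mass} hold, and fix $\nu>0$. There are constants $C,C_1,\eps_0>0$ with the following property. For every fixed $Q\ge10$, $\eps\le\eps_0$ and $\tau$ small enough in terms of $\eps$, there is a constant $C_2$ such that, if
\begin{equation}\label{brange}
 C_1v\sqrt{\log N}+C_2r_N\le b\le R/C_1,
\end{equation}
then Algorithm~\ref{alg:denoise} with the default map satisfies $\P\{\mathcal E(Ca_N,b)\}\ge1-N^{-\nu}$ for all large $N$.
\end{theorem}

The range \eqref{brange} is nonempty for large $N$ by Assumption~\ref{as:mass}. Let $k_*=N(v\sqrt{\log N}/L)^d$, the order of the expected number of signals in a ball of radius $v\sqrt{\log N}$. Then
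\begin{equation}\label{dense}
 r_N=o(v\sqrt{\log N})\quad\Longleftrightarrow\quad k_*\gg\log N+m/\log N .
\end{equation}
Under \eqref{dense}, the additive error is $O(v\sqrt{\log N})$.

\begin{remark}[Comparison with~\cite{WD}]\label{rem:compare}
The multiplicative error $a_N$ has the same order as theirs. Their additive error $\widetilde b_N$ is at least of order $\psi$, with or without debiasing, so $v\sqrt{\log N}+r_N\lesssim\max\{\widetilde b_N,h\}$. We need no centering and no bound on the condition number of $\Sigma$, and we weaken $a_N\log N\to0$ to $a_N\to0$.

Their denoising theorem does not use Assumption~\ref{as:mass}, but the hypotheses under which they apply it to embedding and exact recovery imply that assumption. Their denoiser needs no tuning, whereas ours takes $b$ and $R$ as inputs. Under their hypotheses, their rank estimator supplies $m$.
\end{remark}

\paragraph{Spectral embedding}
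The radius selection and embedding theorems of~\cite{WD} assume \eqref{balls} and a similar bound for thin shells. They accept any input satisfying $\mathcal E(a,b)$ with $a\to0$, and cover graph radii down to $\max\{b,h\}\log\log N$. With $\widehat D$ as input, they therefore cover radii down to order $(v\sqrt{\log N}+r_N)\log\log N$.

\paragraph{Optimality}
By the \emph{Gaussian setting} we mean that $z_j\sim\mathcal N(0,\sigma^2I_p)$ and that
\[
 V=\sigma^2\Bigl(I_m+\frac{p\sigma^2}{N}\Sigma^{-1}\Bigr)
\]
has bounded condition number. The latter holds if $\rho_N=O(1)$ or if $\Sigma$ has bounded condition number. Note that $\|V\|=v^2$, and write $\|s\|_V=\|V^{-1/2}s\|$.

In our lower bounds, $\mu$ and $\sigma$ are known. Only the embedding varies, over the near-isometries
\[
 \mathcal J_N=\bigl\{J\in\R^{p\times m}:\|J^\top J-I\|\le\sqrt{m\log N/N}\bigr\}.
\]
The upper bounds hold uniformly over $\mathcal J_N$. Indeed, absorbing $(J^\top J)^{1/2}$ into the signals changes distances, $\theta$ and $v$ by factors $1+o(1)$, and changes $V$ by $o(v^2)$ in norm. It preserves the assumptions, with $R/2$ in place of $R$ and adjusted constants.

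\begin{theorem}[Lower bound for each signal law]\label{thm:lower}
In the Gaussian setting, suppose Assumptions~\ref{as:signal} and~\ref{as:mass} hold and $h=o(v\sqrt{\log N})$. There is a constant $c>0$ such that every estimator $\widehat D$ satisfies
\[
 \inf_{J\in\mathcal J_N}\P_J\Bigl\{\mathcal E\Bigl(\tfrac12,\ c\sigma\sqrt{(1+\rho_N)\log N}\Bigr)\Bigr\}\longrightarrow0 .
\]
\end{theorem}

Under \eqref{dense}, the additive error of Theorem~\ref{thm:denoise} is thus optimal however large $\rho_N$ is. We do not prove that $r_N$ is necessary when \eqref{dense} fails.

\section{Recovery guarantees under the multi-community model}\label{sec:recover}

\subsection{Communities}

\begin{assumption}[Communities]\label{as:comm}
The support $\mathcal S$ is a union of a constant number $B\ge2$ of disjoint compact connected sets, the \emph{communities}. The lower bound in \eqref{balls} still holds when the ball is intersected with the community of its center.
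\end{assumption}

Let $\Delta$ be the least distance between two communities. An estimator achieves \emph{exact recovery} if it returns the partition of $[N]$ induced by the communities of the signals.

\subsection{Consistency of the algorithm}

\begin{theorem}[Strong consistency]\label{thm:recover}
Suppose Assumptions~\ref{as:noise}--\ref{as:mass} and~\ref{as:comm} hold, $r_N=o(\Delta)$, and $\Delta\gtrsim v\sqrt{\log N}$. Fix $\gamma\in(0,1)$ and $\nu>0$. Take $b$ as in \eqref{brange} with $r_N\ll b\lesssim\Delta$, then $Q$ large enough and $\eps,\tau$ small enough. For large $N$, Algorithm~\ref{alg:cluster} with the default map fails to achieve exact recovery with probability at most
\[
 N^{-\nu}+CN\exp\Bigl\{-(1-\gamma)\frac{\Delta^2}{8\kappa^2v^2}\Bigr\}.
\]
In particular, it succeeds with probability tending to one if $\liminf\Delta^2/(\kappa^2v^2\log N)>8$ and $\gamma$ is small enough.
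\end{theorem}

One valid choice is $b=\min\{C'\Delta,R/C_1\}$ with a large constant $C'$. The hypotheses of the exact recovery result of~\cite{WD} imply ours with $R=\Delta/2$, and they give $\Delta\gg v\sqrt{\log N}$. Theorem~\ref{thm:recover} therefore covers every case of that result, with the same polynomially small failure probability.

\subsection{The sharp threshold}

The separation alone does not determine the threshold, because the communities may be close only on a set of small mass, or only in directions that are easy to learn. Both effects are captured by
\[
 \delta(s)=\min\{\|s-t\|_V: t\in\mathcal S\text{ lies outside the community of }s\},\qquad
 \mathcal R_N=\E\,e^{-\delta(s_1)^2/8}.
\]

\begin{theorem}[Threshold for each configuration]\label{thm:sharp}
In the Gaussian setting, suppose Assumptions~\ref{as:signal}, \ref{as:mass} and~\ref{as:comm} hold, and fix $\gamma>0$.
\begin{enumerate}
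\item[(a)] If $\mathcal R_N\le N^{-1-\gamma}$ and $r_N=o(\Delta)$, then Algorithm~\ref{alg:cluster}, with the whitened map and parameters chosen as in Theorem~\ref{thm:recover}, satisfies $\inf_{J\in\mathcal J_N}\P_J\{\text{exact recovery}\}\to1$.
\item[(b)] If $\mathcal R_N\ge N^{-1+\gamma}$, then every estimator satisfies $\inf_{J\in\mathcal J_N}\P_J\{\text{exact recovery}\}\to0$.
\end{enumerate}
\end{theorem}

\subsection{Two concentric curves}

For even $m$, let $\varphi(t)=\sqrt{2/m}\,(\cos jt,\sin jt)_{j\le m/2}$, a closed curve on the unit sphere. Give equal weights to the uniform laws on $\varrho_1\varphi$ and $\varrho_2\varphi$, where $\varrho_2-\varrho_1=\Delta$ and $\varrho_1^2+\varrho_2^2=2m\theta$. Both communities are centered at the origin, and $\Sigma=\theta I$.

\begin{corollary}[The constant $8$ is optimal]\label{cor:curves}
For these curves, let the noise be isotropic Gaussian. Suppose $m\log N=o(N)$, $a_N\log N\to0$, and \eqref{dense} holds with $d=1$ and $L=m^{3/2}\sqrt\theta$. Let $\Delta^2=\lambda\sigma^2(1+\rho_N)\log N$ for a constant $\lambda>0$. In the sense of Theorem~\ref{thm:sharp}, exact recovery is achievable in polynomial time if $\lambda>8$ and is impossible if $\lambda<8$.
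\end{corollary}

For example, take $\sigma=1$, $m\asymp N^{1/4}$, $\theta=N^{1/2}$ and $p\asymp N^{7/4}$. The signal-to-noise ratio $m\theta/p$ has order $1/N$, and $r_N\asymp N^{3/40}\log^{1/5}N$. The critical separation has order $N^{1/8}\sqrt{\log N}$. The guarantee of~\cite{WD} needs $\Delta\gg N^{3/16}$, even with debiasing.

\appendix
\section{Proofs in Section~\ref{sec:denoise}}

Write $\ell=\log N$ and take $N$ large. The constants $c,C$ depend on $\nu$, on the constants in the assumptions and, in the Gaussian setting, on the condition number of $V$. In this appendix they do not depend on $\eps,\tau,Q,C_1,C_2$, while $C_\eps$ may also depend on $\eps$. We use at most $N^5$ concentration bounds, each with failure probability at most $N^{-\nu-10}$, and always work on their intersection. The tools are collected in Appendix~\ref{app:tools}.

\subsection{Proof of Theorem~\ref{thm:denoise}}

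\paragraph{Idea of the proof}
Lemma~\ref{lem:proj} reduces the model to dimension $m$ and noise level $v$. Proposition~\ref{prop:stage} shows that each stage halves the error, and describes the last stage precisely enough for Section~\ref{sec:recover}.

\begin{lemma}[The projection]\label{lem:proj}
In each run:
\begin{enumerate}
\item[(a)] the singular values of $\Psi^\top J$ are $1+O(a_N)$, and $\|\Psi^\top\Gamma^{1/2}\|^2\le(1+5/Q)v^2$;
\item[(b)] in the Gaussian setting and for the whitened map, the singular values of $\Phi^\top J$ lie in $[1/2,C]$, and $\|\Phi^\top Js\|^2\ge\sigma^2\|\Psi\|^2\|s\|_V^2/(1+5/Q)$ for all $s\in\R^m$.
\end{enumerate}
\end{lemma}

\begin{proof}
\step{Step 1: distortion.} This step follows~\cite{WD}. Write $X=JS+\Xi$, with $N_0\ge(1-3/Q)N-3$ columns, and put $A=J^\top X=S+J^\top\Xi$. Lemma~\ref{lem:conc} gives $SS^\top\sim N_0\Sigma$ and $\|J^\top\Xi\|\le C\sigma\sqrt N=o(\sqrt{N\theta})$. Hence $AA^\top\sim N_0\Sigma$.

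Let $M=\Gamma^{1/2}(I-JJ^\top)\Gamma^{1/2}\preceq\Gamma$. The same lemma gives $\|G-A^\top A-(\Tr M)I\|\le CN\theta a_N$. Since $A^\top A$ is singular, $|\lambda_{\min}(G)-\Tr M|\le CN\theta a_N$. Therefore
\[
 G-\lambda_{\min}(G)I=A^\top A+E,\qquad\|E\|\le CN\theta a_N .
\]
By Weyl's inequality, $O=U\Lambda^{-1/2}$ satisfies $\|O\|^2\le(1+o(1))/(N_0\theta)$. The square matrix $H=\Psi^\top J=O^\top A^\top$ has $HH^\top=I-O^\top EO$, which proves the first claim.

\step{Step 2: noise level.} We have $\Psi=JSO+\Xi O$ and $\|SO\|\le\|H\|+\|J^\top\Xi\|\|O\|=1+o(1)$. Lemma~\ref{lem:conc} gives
\[
 \|J^\top\Gamma\Xi\|\le C\sigma^3\sqrt N,\qquad
 \|\Xi^\top\Gamma\Xi\|\le\|\Gamma\|_\F^2+C\sigma^2N\theta a_N .
\]
Expanding $\Psi^\top\Gamma\Psi$ yields
\[
 \|\Psi^\top\Gamma\Psi\|\le(1+o(1))\sigma^2+\frac{C\sigma^3}{\sqrt\theta}
 +(1+o(1))\frac{\|\Gamma\|_\F^2}{N_0\theta}+C\sigma^2a_N .
\]
This proves (a), because $\sigma^2/\theta\le a_N$ and $(1-3/Q)^{-1}<1+5/Q$.

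\step{Step 3: whitening.} Since $\Psi^\top\Psi=I+\lambda_{\min}(G)\Lambda^{-1}$,
\[
 V_0:=\sigma^2H^{-1}\Psi^\top\Psi H^{-\top}
 =\sigma^2(H^\top H)^{-1}+\sigma^2\lambda_{\min}(G)(AUU^\top A^\top)^{-1}.
\]
The identity $U=A^\top AU\Lambda^{-1}+EU\Lambda^{-1}$ shows that the principal angles between the $m$-dimensional ranges of $U$ and $A^\top$ are $O(a_N)$. Thus $AUU^\top A^\top\sim N_0\Sigma$. Also $\lambda_{\min}(G)=p\sigma^2+O(N\theta a_N)$. It follows that $V_0\sim\sigma^2I+p\sigma^4(N_0\Sigma)^{-1}$, so $V/2\preceq V_0\preceq(1+5/Q)V$. Finally,
\[
 \|Hs\|^2\le\|\Phi^\top Js\|^2=\sigma^2\|\Psi\|^2\,s^\top V_0^{-1}s .
\]
Together with (a) and the bounded condition number of $V$, this proves (b).
\end{proof}

\paragraph{The reduced model}
Condition on the fitting set. The other observations become i.i.d.\ vectors $y_j=u_j+w_j$, where $u_j=\Phi^\top Js_j$, $w_j=\Omega g_j$ and $\Omega=\Phi^\top\Gamma^{1/2}$. The law of $u_j$ has support $\mathcal U=\Phi^\top J\mathcal S$ and satisfies \eqref{balls} up to radius $R/2$, with new constants. Put $\bar v=(1+5/Q)^{1/2}v$ for the default map and $\bar v=\sigma\|\Psi\|$ for the whitened map. In both cases $\|\Omega\|\le\bar v\le2v$, so $\|\Omega^\top\Omega\|_\F\le4\sqrt m\,v^2$. Let $\alpha=\E\|w_j\|^2$.

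Fix a maximal $\eps b$-separated set $\mathcal N\subseteq\mathcal U$, and define
\[
 \omega_j=\max\Bigl(\{0\}\cup\Bigl\{\frac{\langle u-u_j,w_j\rangle}{\|u-u_j\|}:u\in\mathcal N,\ 0<\|u-u_j\|\le b\Bigr\}\Bigr).
\]
This is a function of $(u_j,w_j)$. By Lemma~\ref{lem:count} the maximum has at most $C_\eps$ terms, so
\begin{equation}\label{omega}
 \P(\omega_j>x\mid u_j)\le C_\eps\exp\{-x^2/(2\kappa^2\bar v^2)\},\qquad x\ge0.
\end{equation}

\begin{proposition}[Multiscale refinement]\label{prop:stage}
Choose the parameters as in Theorem~\ref{thm:denoise}. With probability at least $1-N^{-\nu-1}$, the final rule of a run satisfies the following for all test indices $i,j$.
\begin{enumerate}
\item[(a)] $|\hd(y_i,y_j)-\|u_i-u_j\||\le b/2$.
\item[(b)] There are points $\widetilde u_j\in\mathcal U$ such that
\[
 |\hd(y_i,y_j)-\|\widetilde u_i-\widetilde u_j\||\le9\eps b,\qquad
 \|\widetilde u_j-u_j\|\le2\omega_j+C\sqrt\eps\,b .
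\]
\end{enumerate}
\end{proposition}

\begin{proof}
We prove by downward induction that the rule entering stage $n$ estimates $\|u_i-u_j\|$ to within $r=2^nb$, for all $i,j$ in the union of $\mathcal B_n,\dots,\mathcal B_0$ and the test set. The constants are chosen in the order $C_1,\eps,\tau,\eta,C_2$, where $\eta>0$ is small.

\step{Step 1: scales.} Put $K=|\mathcal B_n|(r/L)^d$. Since $d\ge1$,
\[
 2^{-n-3}\frac NQ\Bigl(\frac rL\Bigr)^d\ge\frac{\ell}{8Q}\Bigl(\frac bh\Bigr)^d .
\]
As $(r/L)^d\le1/c_{\rm g}$, all batch sizes tend to infinity, so rounding loses at most a factor $2$. With $b\ge C_2r_N$, this gives $\ell/K\le16QC_2^{-d}$ and $mv^4\ell/K\le16QC_2^{-d-4}b^4$. Hence, for large $C_2$ and $N$,
\begin{equation}\label{scales}
 \ell\le\eta K,\qquad v^2\sqrt{m\ell/K}\le\eta r^2,\qquad v\le\eta r,\qquad v\sqrt\ell\le r/C_1 .
\end{equation}

\step{Step 2: the initial rule.} For $i\ne j$ and $D=\|u_i-u_j\|$, Lemma~\ref{lem:conc} gives
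\[
 \bigl|\|y_i-y_j\|^2-2\alpha-D^2\bigr|\le C(\psi D+\psi^2).
\]
By Lemma~\ref{lem:count}, the first half of the training fold contains a pair with $D\le b$. Thus $|\widehat\alpha-\alpha|\le C(\psi^2+b^2)$, which is at most $C\eta Kr^2$ at every stage by \eqref{scales}. By Lemma~\ref{lem:root}, the rule \eqref{initial} has error at most $C(\psi+b)$. For large $C_1$ this is below $R/16<2^{n_*}b$, which starts the induction.

\step{Step 3: local counts and noise.} Now fix a stage. By the induction hypothesis, $I_i$ contains all $j\in\mathcal B_n$ with $\|u_j-u_i\|\le r$, and it lies in $I_i^+=\{j\in\mathcal B_n:\|u_j-u_i\|\le3r\}$. Lemma~\ref{lem:count} gives $cK\le|I_i|\le|I_i^+|\le CK$, so $k\asymp\eps^{d+1}K$. It also shows, for small $\eps$, that every ball of radius $\eps r/4$ centered in $\mathcal U$ contains at least $c\eps^dK\ge2k$ signals of the batch.

For $i,i'\in\mathcal B_n$, possibly equal, let $\sU$ and $\sW$ have columns $u_j-u_i$ and $w_j$, for $j\in I_i^+\cup I_{i'}^+$. This index set depends only on the signals. With $D=\|u_i-u_{i'}\|$, Lemma~\ref{lem:conc} therefore gives
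\begin{equation}\label{noise}
\begin{gathered}
 \|\sW^\top\sW-\alpha I\|\le Cv^2(\sqrt{mK}+K)\le C\eta Kr^2,\\
 \|\sU^\top\sW\|\le CvK(D+r),\qquad
 \|\Omega^\top\sW\|\le Cv^2(\sqrt m+\sqrt K).
\end{gathered}
\end{equation}
Consequently, for every vector $f$ supported on this index set with $\sum_jf_j=0$,
\begin{equation}\label{contrast}
 \Bigl|\bigl\|\textstyle\sum_jf_jy_j\bigr\|^2-\widehat\alpha\|f\|^2-\bigl\|\sum_jf_ju_j\bigr\|^2\Bigr|
 \le C\eta Kr(D+r)\|f\|^2 .
\end{equation}
The bound is uniform in $f$, so it applies to groups selected from the data.

\step{Step 4: local scaling is accurate on average.} Let $G_i^\circ$ be the Gram matrix of the centered signals in $I_i$, and put $Z_i^\circ=(G_i^\circ)^{1/2}$. The columns of $Z_i^\circ$ are an isometric copy of these signals. By \eqref{contrast} with $i'=i$ and small $\eta$, we have $\|G_i-G_i^\circ\|\le\tau kr^2$. Hence $\|Z_i^2-G_i^\circ\|\le2\tau kr^2$, and by Weyl's inequality each eigenvalue of $Z_i^2$ is at most the corresponding eigenvalue of $G_i^\circ$. Lemma~\ref{lem:root} gives $\|Z_i-Z_i^\circ\|^2\le2\tau kr^2$.

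The signals in $I_i$ are covered by $M\le C_\eps$ balls of radius $\eps^{(d+4)/2}r$. Moving each signal to the center of its ball gives a matrix of rank at most $M$. So the eigenvalues of $G_i^\circ$ after the first $M$ sum to at most $|I_i|\eps^{d+4}r^2$, and the same holds for $Z_i^2$.

Let $\Pi$ project onto the span of the $M$ leading eigenvectors of $Z_i$ and those of $Z_i^\circ$. Its rank is at most $2M$. Bounding $\Pi(Z_i-Z_i^\circ)$ by its rank and norm, and the remainder by the two tail sums, we obtain
\begin{equation}\label{frob}
 \|Z_i-Z_i^\circ\|_\F^2\le4M\tau kr^2+4|I_i|\eps^{d+4}r^2\le k(\eps r/4)^2 .
\end{equation}
The last inequality holds once $\eps$, and then $\tau$, are small.

\step{Step 5: the groups trace the support.} Call $j\in I_i$ \emph{good} if column $j$ of $Z_i-Z_i^\circ$ has norm at most $\eps r/4$. By \eqref{frob}, fewer than $k$ indices are not good, and the average of any $k$ columns of this matrix has norm at most $\eps r/4$.

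A group $T$ formed from $Z_i$ thus contains a good index $j$. Its columns in $Z_i$ have diameter at most $2\eps r$, so $\|\bar u_T-u_j\|\le3\eps r$.

Conversely, let $u\in\mathcal U$, and pick $i$ with $u_i\in\Ball(u,\eps r/4)$. All signals of the batch in this ball have indices in $I_i$, and at least $k$ of them are good. The good ones have columns within $\eps r$ of each other. Any one of them therefore generates a group $T$, and $\|\bar u_T-u\|\le3\eps r$. We have shown that
\begin{equation}\label{haus}
 \text{the Hausdorff distance between }\{\bar u_T\}_T\text{ and }\mathcal U\text{ is at most }3\eps r .
\end{equation}

For groups $T\subseteq I_i$ and $T'\subseteq I_{i'}$, apply \eqref{contrast} to $f=(\mathbf 1_T-\mathbf 1_{T'})/k$. Its right side is at most $C_\eps\eta r(\|\bar u_T-\bar u_{T'}\|+r)$. By Lemma~\ref{lem:root}, for small $\eta$ the updated rule satisfies
\begin{equation}\label{anchor}
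 \bigl|\hd(y,y')-\|\bar u_{T(y)}-\bar u_{T(y')}\|\bigr|\le\eps r .
\end{equation}

\step{Step 6: the nearest group.} Let $y=u+w$ belong to a later batch or to the test set. It is independent of everything used to form the groups. For a group $T\subseteq I_i$, put $e_T=\bar u_T-u$. Then
\[
 \|y-\bar y_T\|^2=\|w\|^2+\frac\alpha k+\|e_T\|^2-2\langle e_T,w\rangle
 +\Bigl\{\|\bar w_T\|^2-\frac\alpha k+2\langle e_T,\bar w_T\rangle-2\langle w,\bar w_T\rangle\Bigr\}.
\]
Use \eqref{noise} with $i'=i$, the bound $\|\sW^\top(u-u_i)\|\le Cv\sqrt K\|u-u_i\|$ from Lemma~\ref{lem:conc}, and the independence of $w$. They give
\begin{align*}
 \bigl|\|\bar w_T\|^2-\alpha/k\bigr|&\le C_\eps\eta r^2,\\
 |\langle e_T,\bar w_T\rangle|&\le\|\sU^\top\sW\|/k+\|\sW^\top(u-u_i)\|/\sqrt k\le C_\eps v(r+\|e_T\|),\\
 |\langle w,\bar w_T\rangle|&\le C\sqrt{\ell/k}\,\|\Omega^\top\sW\|\le C_\eps v^2\bigl(\sqrt{m\ell/K}+\sqrt\ell\bigr).
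\end{align*}
By \eqref{scales}, for small $\eta$ the term in braces has absolute value at most $\eps r(r+\|e_T\|)$. Independence also gives $|\langle e_T,w\rangle|\le Cv\sqrt\ell\,\|e_T\|$ for every group.

Compare $T=T(y)$ with a group $T_0$ such that $\|e_{T_0}\|\le3\eps r$, which exists by \eqref{haus}. This yields
\begin{equation}\label{basic}
 \|e_T\|^2\le2\langle e_T,w\rangle+C\eps r(r+\|e_T\|).
\end{equation}
Hence $\|e_T\|\le C(v\sqrt\ell+\sqrt\eps\,r)\le r/5$, for large $C_1$ and small $\eps$. With \eqref{anchor}, the updated rule has error at most $2r/5+\eps r\le r/2$. This completes the induction and proves (a).

\step{Step 7: the last stage.} Here $r=b$. By \eqref{haus}, we can attach to each group a point $\widetilde u_T\in\mathcal N$ within $4\eps b$ of $\bar u_T$. Put $\widetilde u_j=\widetilde u_{T(y_j)}$. The first claim in (b) follows from \eqref{anchor}. By independence, $|\langle\widetilde u_T-\bar u_T,w_j\rangle|\le C\eps bv\sqrt\ell\le C\eps b^2$ for all groups. Since $\|\widetilde u_j-u_j\|\le b$, inequality \eqref{basic} gives
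\[
 \|\widetilde u_j-u_j\|^2\le2\langle\widetilde u_j-u_j,w_j\rangle+C\eps b^2
 \le2\omega_j\|\widetilde u_j-u_j\|+C\eps b^2 .
\]
This implies the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:denoise}]
Lemma~\ref{lem:proj}(a) gives $|\|u_i-u_j\|-D_{ij}|\le Ca_ND_{ij}$. Combine this with Proposition~\ref{prop:stage}(a) in each of the at most $Q^2$ runs.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Idea of the proof}
We tell the estimator two candidates for each signal. Under a Gaussian prior on $J$, deciding between them is essentially a Gaussian test with covariance $V$. If many of these tests favor the wrong candidate, the true configuration has small posterior probability.

\paragraph{Hidden pairs}
Let $0<\lambda\le4v\sqrt\ell$, so that $\lambda\le R$. Let $\mathcal P\subseteq\mathcal S^2$ be a symmetric measurable set of pairs with $0<\|s-t\|\le\lambda$. Independently for each $j$, given $s_j$, draw $t_j$ from the measure
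\[
 \frac{\mathbf 1\{(s_j,t)\in\mathcal P\}}{2C_{\rm g}(\lambda/L)^d}\,\mu(dt).
\]
Its mass is at most $1/2$. With the remaining probability, put $t_j=s_j$. Each pair $(s_j,t_j)$ is exchangeable.

\begin{lemma}[Hidden pairs cannot be resolved]\label{lem:pairs}
In the Gaussian setting, under Assumptions~\ref{as:signal} and~\ref{as:mass}, suppose that for a constant $\gamma>0$,
\begin{equation}\label{paircond}
 \E\bigl[\mathbf 1\{t_1\ne s_1\}\,e^{-\|t_1-s_1\|_V^2/8}\bigr]\ge N^{-1+\gamma}.
\end{equation}
There is a prior on $J$, with $\P(J\in\mathcal J_N)\to1$, for which the following holds. Any list of bounded length, computed from the observations and the unordered pairs $\{s_j,t_j\}$, contains $(s_1,\dots,s_N)$ with probability $o(1)$.
\end{lemma}

\begin{proof}
Rescale so that $\sigma=1$. Let $\mathcal I$ consist of the first $\lceil N/\ell\rceil$ indices, and put $e_i=t_i-s_i$, so that $\|e_i\|_V\le C\sqrt\ell$. Let $\mathcal L_i$ be the change in log-likelihood, with $J$ integrated out, when $s_i$ alone is replaced by $t_i$. We claim that, with probability tending to one, uniformly over $i\in\mathcal I$,
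\begin{equation}\label{llr}
 \mathcal L_i=\|e_i\|_V\bigl\{\phi_i-\tfrac12\|e_i\|_V+o(\sqrt\ell)\bigr\},
\end{equation}
where the $\phi_i$ are i.i.d.\ standard normal and independent of the pairs.

If $p\le N$, let $J$ be a fixed isometry. Then $\mathcal L_i=\langle z_i,Je_i\rangle-\|e_i\|^2/2$, and $V\sim I$ because $\theta\to\infty$. This gives \eqref{llr}.

If $p>N$, let $J$ have i.i.d.\ $\mathcal N(0,1/p)$ entries. Then $\|J^\top J-I\|=O_{\P}(\sqrt{m/p})$, so $\P(J\in\mathcal J_N)\to1$. Steps 1--3 prove \eqref{llr} in this case, conditionally on the pairs.

\step{Step 1: the predictive law.} Fix $i\in\mathcal I$ with $e_i\ne0$, and drop the index from $s_i,t_i,e_i$. Put
\[
 M=\sum_{j\ne i}s_js_j^\top,\qquad\Pi=(pI+M)^{-1},\qquad\widehat J=\sum_{j\ne i}x_js_j^\top\Pi .
\]
Lemma~\ref{lem:conc}(c) gives $M\sim N\Sigma$. Thus $M\Pi=(I+pM^{-1})^{-1}\sim V^{-1}$. Also $p\Pi M\Pi\preceq M\Pi$.

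Given $(x_j)_{j\ne i}$, the rows of $J-\widehat J$ are i.i.d.\ $\mathcal N(0,\Pi)$. So $x_i$ has conditional law $\mathcal N(\widehat Js,\beta I_p)$, with $\beta=1+s^\top\Pi s$. After the replacement its law is $\mathcal N(\widehat Jt,\beta'I_p)$, with $\beta'=1+t^\top\Pi t$. Both $\beta$ and $\beta'$ are $1+O(m/N)$. Writing $\xi=x_i-\widehat Js$, $\zeta=\widehat Je$ and $\vartheta=1-\beta/\beta'$, we get
\begin{equation}\label{exact}
 \mathcal L_i=\frac{\langle\xi,\zeta\rangle-\|\zeta\|^2/2}{\beta'}
 +\frac p2\{\log(1-\vartheta)+\vartheta\}+\frac\vartheta2\Bigl(\frac{\|\xi\|^2}\beta-p\Bigr).
\end{equation}

\step{Step 2: the small terms.} We have $|\vartheta|\le|e^\top\Pi(s+t)|\le C\sqrt m\,\|\Sigma^{1/2}\Pi e\|$. Therefore
\[
 p\vartheta^2\le C\frac mN\,p\,e^\top\Pi M\Pi e\le C\frac mN\|e\|_V^2 .
\]
Since $\|\xi\|^2/\beta$ is chi-square with $p$ degrees of freedom, it equals $p+O(\sqrt{p\ell})$. So the last two terms of \eqref{exact} are $o(\|e\|_V\sqrt\ell)$.

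Next, $\zeta=JM\Pi e+\sum_{j\ne i}z_js_j^\top\Pi e$ has i.i.d.\ centered Gaussian coordinates of variance $e^\top M\Pi e/p$. Hence $\|\zeta\|=(1+o(1))\|e\|_V$. Finally, $\xi=z_i+(J-\widehat J)s$. Given $(x_j)_{j\ne i}$, the variable $\langle(J-\widehat J)s,\zeta\rangle$ is centered Gaussian with variance $(\beta-1)\|\zeta\|^2$. Altogether,
\[
 \mathcal L_i=\frac1{\beta'}\bigl\{\langle z_i,\zeta\rangle-\tfrac12\|e\|_V^2\bigr\}+o(\|e\|_V\sqrt\ell).
\]

\step{Step 3: decoupling.} Split $\zeta=\zeta^0+\zeta^1$, where $\zeta^1=\sum_{j\in\mathcal I\setminus\{i\}}z_js_j^\top\Pi e$. Lemma~\ref{lem:conc}(c), applied to $[N]$ and to $[N]\setminus\mathcal I$, gives $\sum_{j\in\mathcal I}s_js_j^\top\preceq o(1)M$. Thus $\|\zeta^1\|^2\le o(1)\,p\,e^\top\Pi M\Pi e=o(\|e\|_V^2)$. As $z_i$ is independent of $\zeta^1$, we obtain $\langle z_i,\zeta^1\rangle=o(\|e\|_V\sqrt\ell)$.

The vector $\zeta^0$ depends only on $J$, the pairs and the noise outside $\mathcal I$. Put $\phi_i=\langle z_i,\zeta^0\rangle/\|\zeta^0\|$, and let $\phi_i$ be the first coordinate of $z_i$ when $e_i=0$. These variables are conditionally i.i.d.\ standard normal, and all are $O(\sqrt\ell)$. This proves \eqref{llr}.

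\step{Step 4: many competitors.} Fix $\eta>0$. The Gaussian tail satisfies $\P(\phi_i\ge x)\ge c(1+x)^{-1}e^{-x^2/2}$ for $x\ge0$. With \eqref{paircond}, it shows that the independent events
\[
 \{e_i\ne0,\ \phi_i\ge\|e_i\|_V/2+\eta\sqrt\ell\},\qquad i\in\mathcal I,
\]
have probability at least $N^{-1+\gamma/2}$ when $\eta$ is small. With probability tending to one, at least $N^{\gamma/4}$ of them occur, and $\mathcal L_i\ge0$ for each of these by \eqref{llr}.

Given the unordered pairs, all choices of one signal from each pair have equal prior probability, by exchangeability. So, with probability tending to one, the true choice has posterior probability at most $N^{-\gamma/4}$. The probability that this occurs and that the true choice is in a list of length $O(1)$ is $O(N^{-\gamma/4})$, by summing posterior probabilities over the list.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
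Let $\lambda=2\sqrt{\lambda_{\min}(V)\ell}$ and $\lambda_1=(c_{\rm g}/(2C_{\rm g}))^{1/d}\lambda\asymp v\sqrt\ell$. Take $\mathcal P=\{\lambda_1<\|s-t\|\le\lambda\}$. By \eqref{balls}, $\P(t_1\ne s_1)\ge c_{\rm g}/(4C_{\rm g})$. Since $\|t_1-s_1\|_V^2\le4\ell$, condition \eqref{paircond} holds with $\gamma=1/3$.

The signals with $t_j=s_j$ are revealed. Since $h=o(\lambda_1)$, Lemma~\ref{lem:count} shows that, with probability tending to one, every point of $\mathcal S$ is within $\lambda_1/100$ of a revealed signal. For an index $i$ with candidates $s'\ne s''$, choose a revealed $s_j$ this close to $s'$. Suppose $J\in\mathcal J_N$ and $\mathcal E(1/2,\lambda_1/5)$ holds. If $s_i=s'$, then $\widehat D_{ij}\le0.23\lambda_1$. If $s_i=s''$, then $\widehat D_{ij}\ge0.29\lambda_1$. Thresholding at $\lambda_1/4$ thus recovers every signal. By Lemma~\ref{lem:pairs}, the event $\mathcal E(1/2,\lambda_1/5)$ has probability $o(1)$ under the prior. Since $\P(J\in\mathcal J_N)\to1$, the theorem follows.
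\end{proof}

\section{Proofs in Section~\ref{sec:recover}}

\subsection{Proof of Theorem~\ref{thm:recover}}

\paragraph{Idea of the proof}
By Proposition~\ref{prop:stage}(b), a run reports, almost exactly, the distances between points $\widetilde u_j$ of the support. It suffices that each $\widetilde u_j$ lies in the correct community and that these points are dense.

\begin{proof}
Put $\gamma'=\gamma/3$ and choose $Q\ge5/\gamma'$. Let $e=C\sqrt\eps\,b$, with $C\ge9$ the constant of Proposition~\ref{prop:stage}(b). Since $b\lesssim\Delta$, we can choose $\eps$ so that $e\le\gamma'\Delta/100$. In each run, the projected communities are at distance at least $\Delta/2$ from each other.

\step{Step 1: different communities.} Let $\chi_j\ge\Delta/2$ be the distance from $u_j$ to the other projected communities. If $\omega_j\le(1-\gamma')\chi_j/2$, then $\|\widetilde u_j-u_j\|<\chi_j$, so $\widetilde u_j$ lies in the community of $u_j$. By \eqref{omega}, this fails for some test index of the run with conditional probability at most
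\begin{equation}\label{fail}
 C_\eps N\,\E\exp\{-(1-\gamma')^2\chi_j^2/(8\kappa^2\bar v^2)\}.
\end{equation}
If no run fails, then $\widehat D_{ij}\ge\Delta/2-e>\Delta/4$ for all pairs from different communities.

\step{Step 2: the same community.} As $b/v\to\infty$, \eqref{omega} gives $\P(\omega_j\le\eps b\mid u_j)\ge1/2$. Since $b/h\to\infty$, Lemma~\ref{lem:count} shows that every $u\in\mathcal U$ has, in each test fold, an index $j$ with $\|u_j-u\|\le\eps b$ and $\omega_j\le\eps b$. For this index, $\|\widetilde u_j-u\|\le2e$.

So each projected community is covered by the closed balls of radius $2e$ about its own points $\widetilde u_j$ from any one test fold. A community is connected, so the intersection graph of these balls is connected. The run $(q,q)$ therefore joins all members of a community in $F_q$ by edges with $\widehat D_{ij}\le5e<\Delta/4$. The run $(q,q')$ supplies such an edge between $F_q$ and $F_{q'}$ in each community. The components of the graph $\{\widehat D_{ij}\le\Delta/4\}$ are thus the $B$ communities, and Algorithm~\ref{alg:cluster} returns them.

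\step{Step 3: the exponent.} For the default map, Lemma~\ref{lem:proj}(a) gives $\chi_j^2/\bar v^2\ge(1-\gamma')\Delta^2/v^2$ for large $N$. Substitute this in \eqref{fail}, use $(1-\gamma')^3\ge1-\gamma$, and sum over the runs.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
\step{Part (a).} Absorbing $(J^\top J)^{1/2}$ into the signals changes $\delta$ by a factor $1+o(1)$. By Jensen's inequality, the hypothesis then holds with $\gamma/2$. We may therefore assume that $J$ is an isometry.

Let $s_0$ be an endpoint of a pair at distance $\Delta$ from different communities. The ball $\Ball(s_0,h)$ has mass at least $1/N$, and $\delta\le C\Delta/v$ on it because $h=o(\Delta)$. Hence $N^{-1}e^{-C\Delta^2/v^2}\le\mathcal R_N$, which gives $\Delta\gtrsim v\sqrt\ell$.

Steps 1 and 2 of the preceding proof now apply to the whitened map, for any small fixed $\gamma'$. Lemma~\ref{lem:proj}(b) gives $\chi_j^2/\bar v^2\ge(1-\gamma')\delta(s_j)^2$. By Jensen's inequality, \eqref{fail} is at most $C_\eps N\mathcal R_N^{(1-\gamma')^3}$. This tends to zero when $\gamma'$ is small enough.

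\step{Part (b).} Let $\lambda=4v\sqrt\ell$, and let $\mathcal P$ consist of the pairs from different communities at distance at most $\lambda$. Suppose $\delta(s)\le3\sqrt\ell$, and let $t_*$ attain $\delta(s)$. Every $t$ in the community of $t_*$ with $\|t-t_*\|\le v$ satisfies $(s,t)\in\mathcal P$ and $\|t-s\|_V\le\delta(s)+C$. Given $s_1=s$, Assumption~\ref{as:comm} shows that $t_1$ is such a point with probability at least $c\ell^{-d/2}$. The left side of \eqref{paircond} is therefore at least
\[
 c\,\ell^{-d/2}e^{-C\sqrt\ell}\,(\mathcal R_N-N^{-9/8})\ge N^{-1+\gamma/2}.
\]
Two distinct candidates always lie in different communities. A partition of $[N]$ is thus compatible with at most $B!$ choices of signals from the unordered pairs. Exact recovery would put the true choice in a list of this length, so Lemma~\ref{lem:pairs} proves (b).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:curves}}

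\begin{proof}
Since $v^2\le\theta(a_N+a_N^2)$, we have $\Delta=o(\sqrt\theta)$ and $\psi+h=o(\sqrt{m\theta})$. Both radii are $(1+o(1))\sqrt{m\theta}$, so Assumption~\ref{as:signal} holds. For $|t-t'|\le\pi$,
\[
 \|\varphi(t)-\varphi(t')\|^2=\frac8m\sum_{j\le m/2}\sin^2\frac{j(t-t')}2\asymp\min\{1,\ m^2|t-t'|^2\}.
\]
Hence each curve satisfies \eqref{balls} with $d=1$ and $L=m^{3/2}\sqrt\theta$, up to a radius of order $\sqrt{m\theta}$. A ball of radius $r$ meets each curve inside a ball of radius $2r$ centered on that curve. Assumptions~\ref{as:mass} and~\ref{as:comm} follow, with $R\asymp\sqrt{m\theta}$.

The curves lie on concentric spheres, so every point of one is at distance exactly $\Delta$ from the other. Since $V=v^2I$, we get $\mathcal R_N=N^{-\lambda/8}$, and Theorem~\ref{thm:sharp} applies.
\end{proof}

\section{Technical lemmas}\label{app:tools}

In the first two lemmas, each probabilistic claim fails with probability at most $N^{-\nu-10}$.

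\begin{lemma}[Concentration]\label{lem:conc}
Let $\mathsf G$ have $n$ columns and independent entries as in Assumption~\ref{as:noise}, and let $M$ be deterministic.
\begin{enumerate}
\item[(a)] If $M$ is symmetric, then $\|\mathsf G^\top M\mathsf G-(\Tr M)I\|\le C\{\|M\|_\F\sqrt{n+\ell}+\|M\|(n+\ell)\}$.
\item[(b)] $\|M\mathsf G\|\le C\{\|M\|_\F+\|M\|\sqrt{n+\ell}\}$.
\item[(c)] Under Assumption~\ref{as:signal}, $\sum_{j\in I}s_js_j^\top\sim|I|\Sigma$ for a fixed $I\subseteq[N]$ with $|I|\ge N/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a unit vector $f$, the coordinates of $\mathsf Gf$ again satisfy Assumption~\ref{as:noise}. The Hanson--Wright inequality~\cite[Theorem~1.1]{RV} bounds $|f^\top\mathsf G^\top M\mathsf Gf-\Tr M|$ by $C(\|M\|_\F\sqrt x+\|M\|x)$ with probability at least $1-2e^{-x}$. A union bound over a $1/4$-net of size $9^n$ gives (a). Applying (a) to $M^\top M$ gives (b). The matrices $\Sigma^{-1/2}s_js_j^\top\Sigma^{-1/2}$ have mean equal to the identity and norm at most $C_0m$. By the matrix Chernoff bound~\cite[Theorem~1.1]{Tr}, their average deviates from the identity by more than $x\le1$ with probability at most $2me^{-cx^2N/m}$. Take $x=C\sqrt{m\ell/N}$.
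\end{proof}

\begin{lemma}[Packing and counts]\label{lem:count}
Let a law satisfy \eqref{balls} up to radius $R'$, and let $0<r'\le R'$.
\begin{enumerate}
\item[(a)] An $r'$-separated subset of the support has at most $C(L/r')^d$ points. If $r'\le r\le R'/4$, at most $C(r/r')^d$ of them lie within $3r$ of a given support point.
\item[(b)] Draw $n\le N$ independent points, where $n(r'/L)^d\ge C\ell$. Every ball of radius $r'$ about a sample point contains at most $Cn(r'/L)^d$ of them. Every such ball about a support point contains at least $cn(r'/L)^d$, even if each point is independently retained with conditional probability at least $1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), compare the masses of the disjoint balls of radius $r'/3$ with $1$, or with the mass of a ball of radius $4r$. For the upper count, condition on the center and apply the binomial Chernoff bound. For the lower count, apply that bound to the balls of radius $r'/2$ about a maximal $r'/2$-separated set, which has at most $N$ points by (a).
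\end{proof}

\begin{lemma}[Square roots]\label{lem:root}
For positive semidefinite matrices, $\|M^{1/2}-M'^{1/2}\|^2\le\|M-M'\|$. For $x\in\R$ and $D,\eta_1,\eta_2\ge0$, if $|x-D^2|\le\eta_1D+\eta_2$, then $|\sqrt{x_+}-D|\le\eta_1+\sqrt{\eta_2}$.
\end{lemma}
\begin{proof}
The first claim is~\cite[Theorem~X.1.1]{Bh} for the square root. For the second, also used in~\cite{WD}, put $e=|\sqrt{x_+}-D|$. Then $e\max\{D,e\}\le|x_+-D^2|\le\eta_1D+\eta_2$, so $e^2\le\eta_1e+\eta_2$.
\end{proof}

\end{document}
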